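# Anomalous Decay in the Numerical Boundary Control of Multi-Dimensional Transport Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar transport equation with smooth coefficients and positive velocity components is considered in a laterally periodic channel. The inflow is controlled by a pointwise linear feedback with positive gain. The problem is discretized on uniform grids by upwind Runge–Kutta discontinuous Galerkin (DG) schemes of arbitrary order with a small CFL number. Suppose that the map from inflow to outflow along characteristics is structurally stable, which is an open and dense condition in two dimensions. Then the decay rate of the discrete Lyapunov function converges under grid refinement, and the limit is given by a formula involving Lyapunov exponents and entropy. This limit does not depend on the order of the scheme and is strictly larger than the decay rate of the differential equation. In two dimensions the formula remains an asymptotic lower bound without structural stability. In an explicit example every nonzero exact solution grows exponentially, while each of the schemes is exponentially stable on all sufficiently fine grids.

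**Keywords.** Boundary feedback control, multi-dimensional transport, numerical dissipation, discontinuous Galerkin method, topological pressure.

## 1. Introduction

Weighted $L^2$ Lyapunov functions are a standard tool for the boundary stabilization of hyperbolic equations in one space dimension [5]. Herty and Thein extended them to several dimensions [12, 13]. Discrete counterparts are known in one dimension, see e.g. [3], and for multi-dimensional discrete-velocity models [21].

In simulations the Lyapunov function usually decays faster than predicted, and this has been attributed to numerical dissipation [3, 4]. Herty, Hinzmann, Müller and Thein [11] studied the effect in several dimensions. For constant velocities they bound the discrete Lyapunov function by the continuous exponential plus a residual. Their DG computations indicate that the additional decay diminishes as the grid is refined or the order is raised. This raises the question of whether the decay rate of a convergent scheme tends to the decay rate of the equation.

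We show that for variable velocities it does not, and we compute the limit. The setting is a scalar equation in a periodic channel with pointwise linear feedback, discretized by upwind Runge–Kutta DG schemes on uniform grids. If the inflow-to-outflow map $F$ is structurally stable, then
$$
C_{\rm pde}=\min_\nu\frac{\int\ell\,d\nu}{\int\tau\,d\nu}
\quad<\quad
\lim_{h\to0}C_h=\min_\nu\frac{\int\big(\ell+\sum_i|\chi_i|\big)\,d\nu-2H(\nu)}{\int\tau\,d\nu}.
$$
Here $C_{\rm pde}$ and $C_h$ are the continuous and discrete rates, $\ell$ is the logarithmic energy loss per passage, and $\tau$ is the transit time. The minima run over the invariant probability measures of $F$, with Lyapunov exponents $\chi_i$ and entropy $H$.

The closest earlier result is due to Kifer [15]. For a hyperbolic drift with small second-order diffusion, he proved that the principal eigenvalue converges to a topological pressure. Our formula is of this type. Individual eigenvalues of hyperbolic systems with small noise converge to Pollicott–Ruelle resonances [8, 9], and Section 3.5 adapts the methods of [2, 9, 14] for such results. Upwind discretizations have been used to compute eigenvalues of flows in [10]. For one-dimensional systems, small viscosity can alter stability through a different mechanism, the interplay of several delays [6].

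These results do not give the decay rate of a high-order scheme. Kifer's argument relies on positivity, which these schemes lack. Convergence of eigenvalues on compact sets is not enough either, since a scheme of order $P$ has weakly damped modes up to time frequencies $h^{-1+1/(2P)}$. The estimate in [8] that is uniform in frequency concerns contact Anosov flows with Laplacian viscosity.

The main new step is Lemma 3.4. At all these frequencies, $N$ passages of the scheme are dominated by a positive operator, at the cost of a constant that does not depend on $N$. This constant drops out of the exponential rate. The lemma is related to Thomée's kernel bounds for difference schemes [20], but it must hold uniformly under the exponential distortion caused by the flow.

## 2. Description of the Problem

Let $d\ge2$, $Y=\mathbb R^{d-1}/\mathbb Z^{d-1}$ and $\Omega=(0,1)\times Y$. Points are written $x=(s,y)$.

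**Problem (Scalar IBVP with feedback).** Let $a=(a_1,\dots,a_d)$ and $b$ be real and $C^\infty$ on $\overline\Omega$, with all $a_k>0$. Let $K\in C^\infty(Y)$ be positive. Find $w$ with $w(0,\cdot)=w_0$ and
$$
\partial_tw+a\cdot\nabla w+bw=0\ \text{ in }\Omega,\qquad w(t,0,y)=u(t,y):=K(y)\,w(t,1,y).\tag{2.1}
$$

As in [11], the control at an inflow point is computed from the state at the opposite outflow point. For a smooth weight $\mu$ put $L(t)=\int_\Omega w^2e^\mu\,dx$. The Lyapunov argument of [12] gives $L(t)\le e^{-C_Lt}L(0)$ provided that
$$
a\cdot\nabla\mu+\operatorname{div}a-2b\le-C_L,\qquad K^2\,(a_1e^\mu)|_{s=0}\le(a_1e^\mu)|_{s=1}.
$$
We do not impose these conditions. The rates below are independent of $\mu$ and may be negative.

### 2.1. The decay rate of the continuous problem

The characteristic starting at $(0,y)$ reaches the outflow boundary after a time $\tau(y)>0$, at a point $(1,F(y))$. The *return map* $F$ is a diffeomorphism of $Y$ isotopic to the identity. Integrating $b$ along this characteristic, set
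$$
g(y)=K(F(y))\exp\Big(-\int_0^{\tau(y)}b\,dt\Big),\qquad \ell=-\log\big(g^2\det DF\big).
$$
Then $u(t+\tau(y),F(y))=g(y)u(t,y)$. One passage therefore multiplies the energy element $u^2\,dt\,dy$ by $e^{-\ell}$.

It follows that $\sup_{w_0}L(t)/L(0)$ is comparable to the maximum of $\exp(-\sum\ell)$ over orbit segments of $F$ with $\sum\tau=t+O(1)$. Passing to empirical measures gives
$$
C_{\rm pde}:=-\lim_{t\to\infty}\frac1t\log\sup_{w_0\ne0}\frac{L(t)}{L(0)}=\min_{\nu\in\mathcal I}\frac{\int\ell\,d\nu}{\int\tau\,d\nu},\tag{2.2}
$$
where $\mathcal I$ is the set of $F$-invariant probability measures. Every admissible $C_L$ satisfies $C_L\le C_{\rm pde}$.

For $\nu\in\mathcal I$, let $H(\nu)$ be the entropy and $\chi_1,\dots,\chi_{d-1}$ the Lyapunov exponents. Define
$$
D(\nu)=\int\sum_i|\chi_i|\,d\nu-2H(\nu),\qquad
C_*=\inf_{\nu\in\mathcal I}\frac{\int\ell\,d\nu+D(\nu)}{\int\tau\,d\nu}.\tag{2.3}
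$$
Ruelle's inequality for $F$ and $F^{-1}$ gives $D\ge0$.

A *chain class* is a maximal set of points that can be joined to one another by $\delta$-pseudo-orbits for every $\delta>0$. Let $\mathcal I_c\subset\mathcal I$ consist of the measures carried by a single chain class, and put
$$
C_\flat=\inf_{\nu\in\mathcal I_c}\frac{\int\ell\,d\nu+\big|\int\log\det DF\,d\nu\big|}{\int\tau\,d\nu}.\tag{2.4}
$$

**Assumption (S).** The nonwandering set of $F$ is hyperbolic and is the closure of the periodic points. Moreover, $T_yW^s(y)+T_yW^u(y)=T_yY$ for every $y\in Y$.

This is Axiom A with strong transversality, which is equivalent to $C^1$ structural stability. Under (S) the chain classes are the finitely many basic sets. See [19] for these notions.

### 2.2. The discretized problem

Divide $\Omega$ into cubes of side $h=1/M$. Fix an order $P\ge1$ and use polynomials of total degree less than $P$ on each cube. The upwind DG method requires, for every cube $V$ and every such polynomial $\varphi$,
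$$
\int_V(\partial_tw+a\cdot\nabla w+bw)\,\varphi+\sum_{k=1}^d\int_{\partial_k^-V}a_k\,(w-w^-)\,\varphi=0.\tag{2.5}
$$
Here $\partial_k^-V$ is the inflow face in direction $k$, and $w^-$ is the upstream trace. On $s=0$ we take $w^-=Kw(t,1,\cdot)$. For $P=1$ this is an upwind finite volume scheme.

Write (2.5) as $w'=A_hw$. The time discretization is
$$
w^{n+1}=S_hw^n,\qquad S_h=R(\Delta t\,A_h),\qquad \Delta t=\lambda h,
$$
where $R$ is a real polynomial with
$$
R(\zeta)=1+\zeta+O(\zeta^2),\qquad |R(it)|\le1+Ct^{2P}\quad\text{for small real }t.\tag{2.6}
$$
The three-stage third-order and four-stage fourth-order Runge–Kutta methods satisfy (2.6) for every $P$. So does the $P$-stage method of order $P$ for $P=1,2,3$, which is the choice made in [11].

The discrete Lyapunov function is $\mathcal L^n=\int_\Omega(w^n)^2e^\mu\,dx$. Its worst-case asymptotic decay rate is
$$
C_h=-\frac2{\Delta t}\log\operatorname{spr}(S_h),
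$$
where $\operatorname{spr}$ denotes the spectral radius.

**Theorem 2.1 (Limit of the discrete decay rate).** *Assume (S), and let $P\ge1$ and $R$ satisfy (2.6). There is $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0]$,*
$$
\lim_{h\to0}C_h=C_*>C_{\rm pde}.
$$
*Moreover, for every $\delta>0$ there are $k,h_0>0$ such that*
$$
\mathcal L^n\le h^{-k}\exp\big(-(C_*-\delta)\,n\Delta t\big)\,\mathcal L^0\tag{2.7}
$$
*for all $h\le h_0$, all $n\ge0$ and all initial data.*

**Theorem 2.2 (Arbitrary return maps).** *Let $P\ge1$ and $R$ satisfy (2.6), and let $\lambda>0$ be sufficiently small. Without (S), estimate (2.7) holds with $C_\flat$ in place of $C_*$. In particular,*
$$
\liminf_{h\to0}C_h\ge C_\flat\ge C_{\rm pde}.
$$
*If $d=2$, then $C_\flat=C_*$.*

**The planar case.** For $d=2$, assumption (S) says that $F$ has periodic points and that all of them are hyperbolic. Such circle diffeomorphisms form an open and dense set [19]. Every small perturbation of $F$ is produced by a small perturbation of $a$, so (S) holds for an open and dense set of velocity fields. With minima over the finitely many periodic orbits $O$,
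$$
C_{\rm pde}=\min_O\frac{\sum_O\ell}{\sum_O\tau},\qquad
C_*=\min_O\frac{\sum_O\ell+\big|\sum_O\log F'\big|}{\sum_O\tau}.\tag{2.8}
$$

**Time scale.** The theorems are compatible with convergence of the scheme on bounded time intervals. By (2.7), however, the additional decay sets in after a time of order at most $\log(1/h)$.

**Constant velocities.** In this case $F$ is a translation and $C_*=C_\flat=C_{\rm pde}$. The correction thus vanishes in the situation analyzed in [11].

## 3. Proof of Theorems 2.1 and 2.2

Sections 3.1–3.4 describe the discrete closed loop as an operator on the boundary and compare it with a positive operator. They do not use (S). Section 3.5 analyzes the limiting operator, and Section 3.6 concludes.

For a spectral parameter $z\in\mathbb C$ we write
$$
\varepsilon=h^{1-\frac1{2P}},\qquad \kappa=h/\varepsilon,\qquad \beta=\operatorname{Re}z,\qquad \hat\omega=\varepsilon\operatorname{Im}z,\qquad \omega=h\operatorname{Im}z=\kappa\hat\omega .
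$$
Note that $\kappa^{2P}=h$. A sequence $(h,z_h)$ with $h\to0$ is called *moderate* if $\beta$ and $\hat\omega$ have finite limits. An operator is $O(h^\infty)$ if its norm is $O(h^k)$ for every $k$ between any two Sobolev spaces. For grid functions we use the discrete $L^2$ norm.

Define $\operatorname{Op}_h(p)e^{i\xi\cdot y}=p(y,h\xi)e^{i\xi\cdot y}$. For symbols $p(y,\theta)$ that are bounded with all derivatives we use three standard rules [22].

* **(C1)** The product $\operatorname{Op}_h(p)\operatorname{Op}_h(p')$ has a symbol with expansion $\sum_\alpha \frac{h^{|\alpha|}}{\alpha!}(-i\partial_\theta)^\alpha p\;\partial_y^\alpha p'$.
* **(C2)** One has $\|\operatorname{Op}_h(p)\|\le\sup|p|+o(1)$. If $p$ is uniformly invertible, then so is $\operatorname{Op}_h(p)$. Up to $O(h^\infty)$, the inverse has a symbol $p^{-1}+O(h)$.
* **(C3)** Let $p$ decrease rapidly in $\theta$. Conjugation by a diffeomorphism, by a nonvanishing smooth function, or by $e^{i\phi(y)/h}$ with real $\phi$ gives an operator of the same kind. Up to $O(h)$, its symbol is $p$ composed with the induced change of $(y,\theta)$.

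If $p=\sum_lp_l(y)e^{il\cdot\theta}$ is periodic in $\theta$, then $\operatorname{Op}_h(p)$ is a difference operator. It acts on grid functions with norm at most $\sum_l\sup|p_l|$, so (C1) and (C2) also hold on the grid.

This action commutes with the identification of a grid function $u$ with the measure $u^\sharp=h^{d-1}\sum_yu(y)\delta_y$. Let $I_hu$ be the trigonometric interpolant of $u$. Then $I_h$ is an isometry, and $\psi(hD)u^\sharp=\psi(hD)I_hu$ whenever $\operatorname{supp}\psi\subset(-\pi,\pi)^{d-1}$.

We also use the following elementary estimate, valid for bounded $\zeta$ and bounded matrices $\mathsf N$:
$$
\mathsf N^P=0\quad\Longrightarrow\quad|\zeta|^P|w|\le C\,|(\zeta+\mathsf N)w|.\tag{3.1}
$$

### 3.1. An energy estimate

Let $(z-A_h)w=f$, $s_j=jh$ and $\Omega_j=(s_j,s_{j+1})\times Y$. For $1\le j\le M$, let $u_j$ be the trace of $w$ at $s_j$ from the left. Put $\|u\|_j^2=\int a_1(s_j,y)|u|^2\,dy$.

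Let $u_0=K_hu_M$ be the projection of $Ku_M$ onto piecewise polynomials, orthogonal for $\|\cdot\|_0$. Using $u_0$ as inflow value does not change (2.5). Testing with $w$ on $\Omega_j$ gives
$$
\|u_{j+1}\|_{j+1}^2-\|u_j\|_j^2+J_j^2+\int_{\Omega_j}(2\beta+2b-\operatorname{div}a)|w|^2=2\operatorname{Re}\int_{\Omega_j}f\bar w.\tag{3.2}
$$
Here $J_j^2$ is the sum of $\int a_k|w-w^-|^2$ over the inflow faces of the cubes in $\Omega_j$. Fix $Z$ such that $\|A_h\|\le Z/(2h)$.

**Lemma 3.1.** *There are $c_0,R_0,C>0$ such that, for small $h$, one has $\|(z-A_h)^{-1}\|\le C$ whenever $|z|\ge Z/h$ or $\beta+2c_0\hat\omega^{2P}\ge R_0$.*

*Proof.* For $|z|\ge Z/h$ use the Neumann series. Now let $|z|\le Z/h$.

Multiply (3.2) by $e^{\Lambda s_j}$ and sum over $j$. For a large fixed $\Lambda$ the boundary contribution $e^{\Lambda(1-h)}\|u_M\|_M^2-\|u_0\|_0^2$ is nonnegative. By the inverse trace inequality, the remaining trace terms are $O(\|w\|^2)$. In the equivalent weighted norm $\|\cdot\|_*$ we obtain
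$$
\beta\|w\|_*^2+\tfrac12\sum_jJ_j^2\le C\|w\|^2+C\|f\|^2 .
$$

Scale a cube to unit size and freeze $a$. The scheme then bounds $(hz+a\cdot\nabla)w$ by the jumps and $Ch(|w|+|f|)$. Since $(a\cdot\nabla)^P=0$ on our polynomials, (3.1) and summation give
$$
h^{2P-1}|z|^{2P}\|w\|^2\le C\sum_jJ_j^2+Ch\big(\|w\|^2+\|f\|^2\big).
$$
As $h^{2P-1}=\varepsilon^{2P}$, the two inequalities prove the claim. ∎

### 3.2. The amplification matrix

We regard the scheme as marching in $s$. Let $W$ and $W'$ be the polynomials of degree less than $P$ on $[0,1]^d$ and $[0,1]^{d-1}$, with their $L^2$ norms. Let $e_0=1\in W'$, and let $\Pi_0$ be the orthogonal projection onto $e_0$.

Freeze $a=a(x)$, and let $\theta=(\theta_2,\dots,\theta_d)$ and $|\omega|\le1$. Given $u\in W'$, seek $w\in W$ with
$$
\mathcal B(w,u;\varphi):=\big((i\omega+a\cdot\nabla)w,\varphi\big)+\sum_{k=1}^da_k\langle j_k,\varphi|_{X_k=0}\rangle=0\quad\text{for all }\varphi\in W.\tag{3.3}
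$$
The jumps are $j_1=w|_{X_1=0}-u$ and $j_k=w|_{X_k=0}-e^{-i\theta_k}w|_{X_k=1}$ for $k\ge2$. Define
$$
\Gamma(x;\theta,\omega)\,u=w|_{X_1=1},\qquad \theta_1=-\Big(\omega+\sum_{k\ge2}a_k\theta_k\Big)\Big/a_1 .
$$
The dissipation order in the next lemma is classical for tensor-product elements [1]. We give a direct proof for the present spaces.

**Lemma 3.2.** *The following holds uniformly in $x\in\overline\Omega$.*

(a) *Problem (3.3) is uniquely solvable, and $|\Gamma|^2\le1-c\big(\omega^{2P}+\sum_{k\ge2}|e^{i\theta_k}-1|^{2P}\big)$.*

(b) *At $(\theta,\omega)=0$ one has $\Gamma e_0=e_0$, and $\Gamma$ maps $e_0^\perp$ into itself with norm less than $1$.*

(c) *For small $(\theta,\omega)$, the simple eigenvalue $\Gamma_0$ near $1$ satisfies*
$$
e^{-i\theta_1}\Gamma_0=1-q(x;\theta,\omega)+O\big(|(\theta,\omega)|^{2P+1}\big).
$$
*Here $q$ is a homogeneous polynomial of degree $2P$, smooth in $x$, and $\operatorname{Re}q\ge2c_2|(\theta,\omega)|^{2P}$ for some $c_2>0$.*

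*Proof.* (a) Taking $\varphi=w$ gives
$$
a_1\big(|u|^2-|\Gamma u|^2\big)=J^2:=\sum_ka_k|j_k|^2 .
$$
Taking $\varphi=(i\omega+a\cdot\nabla)w$ gives $|(i\omega+a\cdot\nabla)w|\le CJ$.

Each face $X_k=0$ is non-characteristic. Uniqueness for the Cauchy problem and finite dimension therefore imply
$$
|v|\le C\big(|(i\omega+a\cdot\nabla)v|+\big|v|_{X_k=0}\big|\big)\qquad(v\in W).\tag{3.4}
$$
If $u=0$, then $J=0$ and hence $w=0$. This proves unique solvability.

For $k\ge2$ apply (3.4) to $v=w-e^{-i\theta_k}w(\cdot+\mathbf e_k)$, whose trace is $j_k$. This gives $|v|\le CJ$. Both $a\cdot\nabla$ and the shift minus the identity have vanishing $P$-th power on $W$. By (3.1),
$$
\big(|\omega|^P+|e^{i\theta_k}-1|^P\big)|w|\le CJ .
$$
Since $|u|\le C(|w|+J)$, the bound follows.

(b) At the origin, $w=1$ solves (3.3) with $u=e_0$. A contraction that fixes $e_0$ preserves $e_0^\perp$. If $|\Gamma u|=|u|$, then $J=0$. The polynomial $w$ is then periodic in $X_2,\dots,X_d$ and satisfies $a\cdot\nabla w=0$. Hence $w$ and $u$ are constant.

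(c) Let $E=\exp(i\sum_{k=1}^d\theta_kX_k)$ and $E'=E|_{X_1=0}$. The form $\mathcal B$ is defined for all smooth arguments. Direct substitution and integration by parts give
$$
\mathcal B(E,E';\varphi)=0,\qquad \mathcal B(w,u;E)=a_1\big\langle e^{-i\theta_1}w|_{X_1=1}-u,\;E'\big\rangle .
$$
Put $\vartheta=|(\theta,\omega)|$. The Taylor polynomial $e\in W$ of $E$ satisfies $e-E=O(\vartheta^P)$. By the first identity, the solution of (3.3) with inflow $e'=e|_{X_1=0}$ is $E+O(\vartheta^P)$. Hence $\Gamma e'=e^{i\theta_1}e'+O(\vartheta^P)$.

Applying the spectral projection of $\Gamma_0$ to $e'$ yields an eigenvector $u=E'+O(\vartheta^P)$. Its solution is $w=E+O(\vartheta^P)$. Therefore
$$
0=\mathcal B(w,u;e)=a_1\big(e^{-i\theta_1}\Gamma_0-1\big)\langle u,E'\rangle+\mathcal B(w-E,\,u-E';\,e-E).
$$
The last term is $O(\vartheta^{2P})$. As $\Gamma_0$ is smooth, Taylor's formula gives the expansion. The lower bound on $\operatorname{Re}q$ follows from (a). ∎

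### 3.3. The discrete return operator

Let $\beta$ and $\hat\omega$ be bounded. View $u_j$ as a $W'$-valued grid function on $Y$. After scaling, the equations on $\Omega_j$ form a difference operator whose symbol is smooth in $(s_j,y,\theta,\omega,\beta,h)$ and reduces to (3.3) at $h=0$.

By (C2), these equations are uniquely solvable for a prescribed $u_j$, and $\|w\|_{\Omega_j}^2\le Ch\|u_j\|^2+Ch^2\|f\|_{\Omega_j}^2$. With (3.2) and Gronwall's lemma we get, for any prescribed $u_0$,
$$
\max_j\|u_j\|+\|w\|\le C\big(\|u_0\|+\|f\|\big).\tag{3.5}
$$
For $f=0$, the step $u_j\mapsto u_{j+1}$ is $\operatorname{Op}_h(\Gamma+O(h))+O(h^\infty)$.

For $f=0$ define $T_h(z)u_0=K_hu_M$. This matrix is holomorphic in $z$, and $z$ is an eigenvalue of $A_h$ exactly when $I-T_h(z)$ is singular. By (3.5),
$$
\|(z-A_h)^{-1}\|\le C\big(1+\|(I-T_h(z))^{-1}\|\big).\tag{3.6}
$$
The continuous counterpart of $T_h(z)$ is
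$$
(\mathcal T_zv)(F(y))=g(y)e^{-z\tau(y)}v(y).
$$
It acts componentwise on $W'$-valued functions.

**Proposition 3.3.** *Consider a moderate sequence, and let $\hat\omega$ denote the limit of $\varepsilon\operatorname{Im}z_h$. For each $N\ge1$ there are matrix symbols $\sigma_h(y,\eta)$ with*
$$
I_hT_h(z_h)^N=\operatorname{Op}_\varepsilon(\sigma_h)\,\mathcal T_{z_h}^N\,I_h+O(h^\infty).
$$
*They converge in $C^\infty(Y;\mathcal S(\mathbb R^{d-1}))$ to $e^{-Q_N(y,\eta,\hat\omega)}\Pi_0$, where*
$$
Q_N(y,\eta,\hat\omega)=\int_0^Nq\big(x_t;\Lambda_t(\eta,\hat\omega)\big)\,dt .\tag{3.7}
$$
*The points $x_t\in\overline\Omega$ and the maps $\Lambda_t\in GL(d,\mathbb R)$ depend on $y$ and are piecewise continuous in $t$. Each $\Lambda_t$ leaves the last coordinate unchanged.*

*Proof.* We first treat $N=1$. Recall that $\omega\to0$.

**Part I. Grid frequencies.** Let $\psi(\theta)$ and $\psi_1(\theta)$ be periodic cutoffs with values in $[0,1]$ that vanish near $0$, with $\psi_1=1$ near $\operatorname{supp}\psi$. By Lemma 3.2(a), (C1) and (C2), there is $\rho<1$ such that
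$$
\|\psi(hD)u_{j+1}\|\le\rho\|\psi(hD)u_j\|+Ch\|\psi_1(hD)u_j\|+O(h^\infty)\|u_0\| .
$$
Start from (3.5) and use induction on $k$. This gives $\|\psi(hD)u_j\|=O(h^k)\|u_0\|$ for $j\ge\delta M$, for every such $\psi$ and every $\delta>0$.

The operator $K_h$ is multiplication by a smooth matrix $K(y)I+O(h)$. Hence
$$
\psi(hD)T_h=O(h^\infty).\tag{3.8}
$$

**Part II. Removing the exact transport.** Choose a smooth invertible matrix $p(s,y,\theta,\omega)$, periodic in $\theta$, with $p=I$ at $(\theta,\omega)=0$ and $p^{-1}\Gamma p=\operatorname{diag}(\Gamma_0,\Gamma')$ near that point. Put $\tilde u_j=\operatorname{Op}_h(p(s_j))^{-1}u_j$. Up to $O(h^\infty)$ we have $\tilde u_{j+1}=\tilde T_j\tilde u_j$, where $\tilde T_j$ has symbol $p^{-1}\Gamma p+O(h)$.

Let $U_j$ be the solution operator of $(z+a\cdot\nabla+b)v=0$ from $s_j$ to $1$. Then $KU_0=\mathcal T_z$ and $U_M=I$. Each $U_j$ is a product of the operators in (C3), with a phase proportional to $\omega$.

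The operator $U_j^{-1}U_{j+1}$ moves points by $O(h)$. On bounded sets of $\theta$ it has a smooth symbol $e^{-i\theta_1}+O(h)$. By (C1) and (C3), the operator $U_{j+1}\tilde T_jU_j^{-1}$, cut off to small $\theta$, has a symbol $\Theta_j$ that is smooth in all variables. On a small fixed ball $|\theta|\le\theta_*$,
$$
\Theta_j=\begin{pmatrix}m_j&O(h)\\O(h)&\Theta_j'\end{pmatrix},\qquad|\Theta_j'|\le\rho<1,
$$
$$
m_j=1-q\big(x_{s_j};\Lambda_{s_j}(\theta,\omega)\big)+O\big(|(\theta,\omega)|^{2P+1}\big)+h\,m_j^{1}.\tag{3.9}
$$
Here $x_s$ is the characteristic ending at $(1,y)$. The map $\Lambda_s$ is the change of frequency from (C3). It is linear in $(\theta,\omega)$ and fixes $\omega$.

We claim that $m_j^1$ vanishes at $\theta=\omega=h=0$. Let $\omega=0$ and $\phi(s_j,\cdot)=U_j^{-1}1$, so that $\phi$ is a smooth solution of $(\beta+a\cdot\nabla+b)\phi=0$. Take $\tilde u_j=\phi(s_j,\cdot)e_0$. Then $u_j$, $u_{j+1}$ and the cell polynomials all equal the constant $\phi(s_j,y)$, up to smooth terms of size $O(h)$.

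Test the scheme with $1$. Freezing the coefficients costs $O(h^2)$, and we obtain
$$
a_1\langle u_{j+1}-u_j,e_0\rangle=-h\Big(\sum_{k\ge2}a_k\partial_k\phi+(b+\beta)\phi\Big)+O(h^2)=h\,a_1\partial_s\phi+O(h^2).
$$
Since $p=I$ and $\partial_sp=0$ at the origin, passing from $u$ to $\tilde u$ changes the left side by $O(h^2)$. Thus $\langle\tilde u_{j+1},e_0\rangle=\phi(s_{j+1},\cdot)+O(h^2)$. A symbol at $\theta=0$ is the result of applying the operator to constants, so the claim follows.

**Part III. The product of the steps.** Put $\theta=\kappa\eta$ and $\varrho=h(1+|\eta|^{2P})$. If $\theta_*$ is small, (3.9) gives
$$
|m_j|\le1+Ch-c\varrho,\qquad|\partial_{y,\eta}^\alpha m_j|\le C_\alpha\varrho\quad(|\alpha|\ge1).
$$
The off-diagonal blocks of $\Theta_j$ are $O(h)$ with all derivatives. All derivatives of $\Theta_j'$ are bounded.

Let $\psi_0$ be supported in $|\theta|<\theta_*$ and equal to $1$ near $0$. We seek $\sigma_j\sim\sum_l\varepsilon^l\sigma_j^{(l)}$ with
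$$
\sigma_M=\psi_0(\kappa\eta)I,\qquad\operatorname{Op}_\varepsilon(\sigma_j)=\operatorname{Op}_\varepsilon(\sigma_{j+1})\operatorname{Op}_h(\Theta_j)+O(h^\infty).
$$
By (C1) with parameter $\varepsilon$, this amounts to the recursions
$$
\sigma_j^{(l)}=\sum_{|\alpha|\le l}\frac1{\alpha!}(-i\partial_\eta)^\alpha\sigma_{j+1}^{(l-|\alpha|)}\;\partial_y^\alpha\Theta_j .
$$
All terms are supported where $\psi_0(\kappa\eta)$ is. We show that every derivative of every $\sigma_j^{(l)}$ is $O(E_j)$, where $E_j=\exp(-\frac c2(M-j)\varrho)$.

Use induction on $l$ and on the order of the derivative. The quantity $v_j$ to be estimated solves $v_j=v_{j+1}\Theta_j+f_j$. Each term of $f_j$ is a quantity already estimated, multiplied by a derivative of $\Theta_j$ of positive order. So the first column of $f_j$ is $O(\varrho E_j)$, and the other columns are $O(E_j)$.

Let $r_j$ and $r_j'$ be the norms of the first column and of the remaining block of $v_j/E_j$. After decreasing $\theta_*$ once, there is $\rho_1<1$ with
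$$
r_j\le\big(1+Ch-\tfrac c2\varrho\big)r_{j+1}+Ch\,r_{j+1}'+C\varrho,\qquad r_j'\le\rho_1r_{j+1}'+Ch\,r_{j+1}+C .
$$
For a large constant $C'$, the quantity $\max(r_j,r_j',C')$ grows by a factor of at most $1+2Ch$ per step. It is therefore bounded, which completes the induction.

Asymptotic summation, uniformly in $j$, gives the symbols $\sigma_j$. Since $E_0=\exp(-\frac c2(1+|\eta|^{2P}))$, the symbol $\sigma_0$ is bounded in $C^\infty(Y;\mathcal S)$.

To find its limit, fix $\eta$. The columns of $\sigma_j^{(0)}$ other than the first are $O(\rho^{M-j}+h)$. Hence $\sigma_0=(\prod_jm_j)\Pi_0+o(1)$. By (3.9), $\kappa^{2P}=h$ and the claim in Part II,
$$
m_j=1-h\,q\big(x_{s_j};\Lambda_{s_j}(\eta,\hat\omega)\big)+o(h).
$$
Thus $\sigma_0\to e^{-Q_1}\Pi_0$ pointwise. By boundedness, the convergence also holds in $C^\infty(Y;\mathcal S)$.

**Part IV. Conclusion.** Telescoping over $j$ and using (3.5) yields
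$$
\psi_0(hD)\tilde u_M^\sharp=\operatorname{Op}_\varepsilon(\sigma_0)U_0\tilde u_0^\sharp+O(h^\infty)\|u_0\| .
$$
By (3.8), we may compute $I_hT_hu_0$ by applying to $(T_hu_0)^\sharp$ a cutoff supported inside $\{\psi_0=1\}$.

Absorb this cutoff, $K_h$, $\operatorname{Op}_h(p(1))$ and $\operatorname{Op}_h(p(0))^{-1}$ into the symbol by (C1) and (C3). In the variables $(y,\eta)$ these factors are bounded with all derivatives. They tend to $I$, except for $K_h$, which tends to $KI$. Up to $O(h^\infty)$ the resulting operator depends only on small input frequencies $\theta$. So $u_0^\sharp$ may be replaced by $I_hu_0$, which proves the case $N=1$.

For general $N$, iterate and move all factors $\mathcal T_z$ to the right by (C3) with parameter $\varepsilon$. This is allowed because the oscillating factor in $\mathcal T_z$ is $e^{-i\hat\omega\tau/\varepsilon}$ with bounded $\hat\omega$. The limiting symbols multiply, which gives (3.7). ∎

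### 3.4. Comparison with a positive operator

**Lemma 3.4.** *There is a constant $C_0$, independent of $N$ and of the sequence, with the following property. Consider a moderate sequence with limits $\beta$ and $\hat\omega$, and let $N\ge1$. Then there is $0\le k\in C^\infty(Y;\mathcal S(\mathbb R^{d-1}))$ with*
$$
\int k(y,X)\,dX=\mathfrak m_N:=C_0\exp(-c_2N\hat\omega^{2P})\quad\text{for all }y,
$$
*such that for small $h$, pointwise on $Y$,*
$$
|I_hT_h^Nu|\le\mathcal D_h|I_hu|+O(h^\infty)\|u\|,\qquad
\mathcal D_hv(y):=\int k(y,X)\,(\mathcal T_\beta^Nv)(y-\varepsilon X)\,dX .
$$

*Proof.* Fix $y$, and for the moment regard $\hat\omega$ as a variable. Define a norm on $\mathbb R^d$ by
$$
\mathcal N(\eta,\hat\omega)=\Big(\int_0^N|\Lambda_t(\eta,\hat\omega)|^{2P}dt\Big)^{1/(2P)} .
$$
Since $\Lambda_t$ preserves the last coordinate, $\mathcal N^{2P}\ge N\hat\omega^{2P}$. By Lemma 3.2(c), the homogeneous polynomial $\tilde Q=Q_N-c_2N\hat\omega^{2P}$ satisfies
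$$
c_2\,\mathcal N^{2P}\le\operatorname{Re}\tilde Q\le|\tilde Q|\le C\,\mathcal N^{2P},
$$
with $C$ independent of $N$ and $y$.

John's ellipsoid theorem gives $B\in GL(d,\mathbb R)$ with $|\xi|\le\mathcal N(B\xi)\le\sqrt d\,|\xi|$. Hence $\tilde Q\circ B$ lies in a fixed compact set of polynomials with positive definite real part. Consequently $e^{-\tilde Q\circ B}$ lies in a fixed bounded subset of $\mathcal S(\mathbb R^d)$.

The $L^1$ norm of an inverse Fourier transform is invariant under linear changes of variables. Therefore $\|\mathcal F^{-1}e^{-\tilde Q}\|_{L^1(\mathbb R^d)}\le C_0/3$, with $C_0$ independent of $N$ and $y$.

The inverse transform in $\eta$ alone is obtained by integrating in the last variable against a function of modulus one. Thus
$$
\|\mathcal F_\eta^{-1}e^{-Q_N(y,\cdot,\hat\omega)}\|_{L^1(\mathbb R^{d-1})}\le\mathfrak m_N/3 .
$$

Now $\operatorname{Op}_\varepsilon(\sigma_h)v(y)=\int\check\sigma_h(y,X)\,v(y-\varepsilon X)\,dX$, where $\check\sigma_h=\mathcal F_\eta^{-1}\sigma_h$. By Proposition 3.3 these kernels converge uniformly and have a common rapidly decreasing bound. Near each $y$, and for small $h$, the functions $2|\check\sigma_h|$ therefore have a Schwartz majorant of mass $\mathfrak m_N$. A partition of unity in $y$ gives $k$.

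Finally, $|\mathcal T_{z_h}^Nv|\le2\,\mathcal T_\beta^N|v|$ for small $h$, and the lemma follows. ∎

### 3.5. The continuous return operator

In this subsection we assume (S). We use a simple version of the anisotropic Sobolev spaces of [2, 9]. The cone construction goes back to Mañé [16]; see [18] for flows.

Let $\Phi(y,\xi)=(F(y),DF(y)^{-T}\xi)$. A covector with bounded orbit annihilates $T_yW^s$ and $T_yW^u$, so it is zero. By compactness there is $l_0$ with $\max_{|l|\le l_0}|\Phi^l\xi|\ge2|\xi|$ for all $\xi$. Repeating this doubling until one is near an end of an orbit segment gives
$$
|\Phi^l\xi|\le C\big(\rho^{\,l-l_1}|\Phi^{l_1}\xi|+\rho^{\,l_2-l}|\Phi^{l_2}\xi|\big)\qquad(l_1\le l\le l_2)\tag{3.10}
$$
for some $\rho<1$.

Let $\Sigma^+$ and $\Sigma^-$ be the nonzero covectors with bounded forward and backward orbit, respectively. By (3.10), they are characterized by $|\Phi^{\pm l}\xi|\le C|\xi|$ for all $l\ge0$. So they are disjoint closed cones.

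On a closed cone disjoint from $\Sigma^-$, compactness shows that $|\Phi^{-l}\xi|>2C|\xi|$ for some uniformly bounded $l$. Then (3.10) implies $|\Phi^{-N}\xi|/|\xi|\to\infty$ uniformly. It also implies that the directions of $\Phi^{-N}\xi$ accumulate only on $\Sigma^+$. The same statements hold with time reversed.

Choose symbols $0\le\alpha,\alpha'\le1$, homogeneous of degree $0$ for $|\xi|\ge1$, that equal $1$ near $\Sigma^+$ and $0$ near $\Sigma^-$. Require $\alpha=1$ near $\operatorname{supp}\alpha'$. Then there is $N_0$ such that, for $N\ge N_0$ and large $|\xi|$,
$$
\begin{aligned}
\Phi^N\xi\in\operatorname{supp}\alpha\ &\Longrightarrow\ \xi\notin\operatorname{supp}(1-\alpha')\ \text{ and }\ |\Phi^N\xi|\le|\xi|/2,\\
\xi\in\operatorname{supp}(1-\alpha')\ &\Longrightarrow\ |\Phi^N\xi|\ge2|\xi| .
\end{aligned}\tag{3.11}
$$
Write $\operatorname{Op}=\operatorname{Op}_1$. For $r\ge1$, let $\mathcal H$ be the completion of $C^\infty$ in the first of the norms
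$$
\|v\|_{\mathcal H}=\|\operatorname{Op}(\alpha)v\|_{H^r}+\|v\|_{H^{-r}},\qquad
\|v\|_w=\|\operatorname{Op}(\alpha)v\|_{H^{r-1}}+\|v\|_{H^{-r-1}} .
$$
This is a reflexive space of distributions. Its unit ball is precompact for $\|\cdot\|_w$.

**Lemma 3.5.** *Let $N\ge N_0$ and $z_h\to z\in\mathbb C$. Let $\sigma_h$ be bounded in the symbol class $S^0_{1,0}$ and converge pointwise to a constant matrix $\sigma$. Put $\mathcal M_h=\operatorname{Op}(\sigma_h)\mathcal T_{z_h}^N$ and $\mathcal M=\sigma\mathcal T_z^N$.*

*For large $r$, depending only on $N$ and on bounds for $|z_h|$ and $\sup|\sigma_h|$, these operators have essential spectral radius at most $1/4$ on $\mathcal H$. On any closed subset of $\{|\zeta|\ge1/2\}$ that contains no eigenvalue of $\mathcal M$, the resolvents $(\zeta-\mathcal M_h)^{-1}$ exist and are uniformly bounded for small $h$.*

*Proof.* Modulo a term of lower order, a pseudodifferential operator of order zero is bounded on every Sobolev space by twice the supremum of its principal symbol. We combine this with the change of variables $F^N$.

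Split $v=v_1+v_2$ with $v_1=\operatorname{Op}(\alpha')v$. Then $\|v_1\|_{H^r}\le2\|v\|_{\mathcal H}+C_r\|v\|_w$.

* For $v_1$, the first line of (3.11) gives a factor $2^{-r}$ in the estimate of $\|\operatorname{Op}(\alpha)\mathcal M_hv_1\|_{H^r}$. The norm $\|\mathcal M_hv_1\|_{H^{-r}}$ is of lower order.
* For $v_2$, the first line of (3.11) shows that $v\mapsto\operatorname{Op}(\alpha)\mathcal M_hv_2$ is smoothing. The second line gives a factor $2^{-r}$ in the estimate of $\|\mathcal M_hv_2\|_{H^{-r}}$.

Hence, for any bounded family of symbols and any $r\ge1$,
$$
\|\mathcal M_hv\|_{\mathcal H}\le C\,2^{-r}\|v\|_{\mathcal H}+C_r\|v\|_w ,\tag{3.12}
$$
where $C$ is independent of $r$. The same holds for $\mathcal M$.

Choose $r$ with $C2^{-r}\le1/4$. For $|\zeta|>1/4$, the operator $\zeta-\mathcal M_h$ is semi-Fredholm by (3.12). It is invertible for large $\zeta$, so its index is zero.

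Suppose the resolvent bound fails. Then there are $\zeta_h\to\zeta$ and $\|v_h\|_{\mathcal H}=1$ with $(\zeta_h-\mathcal M_h)v_h\to0$. By (3.12), $\|v_h\|_w\ge c>0$. A weak limit $v$ is therefore nonzero, and it satisfies $\mathcal Mv=\zeta v$. This is a contradiction. ∎

For real $\beta$ define
$$
\Pr(\beta)=\sup_{\nu\in\mathcal I}\Big(-\tfrac12\int\ell\,d\nu-\tfrac12D(\nu)-\beta\int\tau\,d\nu\Big).\tag{3.13}
$$
This function is strictly decreasing and vanishes at $-C_*/2$. By the variational principle, it is the maximum over the basic sets of the topological pressure of
$$
\log g-\beta\tau+\log\det DF-\log J^u ,
$$
where $J^u$ is the unstable Jacobian.

We use Bowen's volume lemma [7, Lemma 4.7]. For $y$ in a basic set and a small fixed radius, it concerns the set of points whose first $n$ iterates stay within that radius of those of $y$. The volume of this set is comparable to $\prod_{l<n}J^u(F^ly)^{-1}$.

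**Lemma 3.6.** (a) *Let $\beta\in\mathbb R$ and $N\ge N_0$. Every eigenvalue $\zeta$ of $\mathcal T_\beta^N$ on $\mathcal H$ whose modulus exceeds the essential spectral radius satisfies $|\zeta|\le e^{N\Pr(\beta)}$.*

(b) *The function $\mathfrak f(z)=\sum_{n\ge0}\int_Y\mathcal T_z^n1\,dy$ converges for $\operatorname{Re}z>-C_*/2$. It continues meromorphically to a neighborhood of $-C_*/2$ and has a pole at that point.*

*Proof.* (a) Fix $\delta>0$. We first show that every point of $Y$ has a neighborhood $O$ with
$$
\int_O\mathcal T_\beta^n1_O\,dy=\int_{O\cap F^{-n}O}\ \prod_{l<n}\big(ge^{-\beta\tau}\det DF\big)(F^ly)\,dy\le Ce^{n(\Pr(\beta)+\delta)} .\tag{3.14}
$$
For a wandering point, $O$ can be chosen so that the integral vanishes for $n\ge1$.

Now take a point of a basic set. Since the basic set is a chain class, an orbit segment that starts and ends in a small $O$ stays close to it. By shadowing, the segment follows an orbit in the basic set. Cover by the dynamical balls centered at a maximal separated set. The volume lemma and the definition of pressure then give (3.14).

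Put $\mathcal M=\mathcal T_\beta^N$ and suppose $|\zeta|>e^{N(\Pr(\beta)+\delta)}$. Let $\Pi$ be the finite-rank spectral projection at $\zeta$. Choose smooth $\psi_i$, supported in such neighborhoods, with $\sum_i\psi_i^2=1$.

By (3.14), the function $\psi_i(\zeta'-\mathcal M)^{-1}\psi_i$, tested against smooth functions, has no pole at $\zeta'=\zeta$. Hence $(\psi_i\mathcal M)\Pi(\mathcal M\psi_i)=0$. Both $\psi_i\mathcal M$ and $\mathcal M\psi_i=(\psi_i\circ F^{-N})\mathcal M$ are bounded on $\mathcal H$ by (3.12). Taking traces gives
$$
0=\sum_i\operatorname{tr}\big(\Pi\mathcal M\psi_i^2\mathcal M\big)=\zeta^2\operatorname{rank}\Pi ,
$$
which is a contradiction.

(b) Take $N=N_0$ and $r$ large. By (a), the series converges for real $z$ slightly larger than $-C_*/2$, and hence in the stated half-plane. We have
$$
\mathfrak f(z)=\int_Y(I-\mathcal T_z^N)^{-1}\sum_{l<N}\mathcal T_z^l1\,dy ,
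$$
so the analytic Fredholm theorem gives the continuation.

Apply the volume lemma to disjoint dynamical balls. This shows that $\int\mathcal T_\beta^n1\,dy$ has exponential growth rate at least $\Pr(\beta)$. The series therefore diverges for real $\beta<-C_*/2$.

Thus $\mathfrak f$ is the Laplace transform of a positive measure with abscissa of convergence $-C_*/2$. By Landau's theorem it is singular at that point. ∎

### 3.6. Completion of the proofs

Put $\gamma=-C_*/2$ for Theorem 2.1 and $\gamma=-C_\flat/2$ for Theorem 2.2. Let $c_1=\min(c_0,\,c_2/\max\tau)$. We first prove that for every $\delta\in(0,1)$ there is $k$ such that, for small $h$,
$$
\|(z-A_h)^{-1}\|\le h^{-k}\qquad\text{whenever}\quad\beta\ge\gamma+\delta-c_1\hat\omega^{2P}.\tag{3.15}
$$

Suppose that this fails. On the part of this region not covered by Lemma 3.1, both $\beta$ and $\hat\omega$ are bounded. By (3.6) and a diagonal argument, there are a moderate sequence in the region and vectors $\|u\|=1$ with $(I-T_h)u=O(h^\infty)$.

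Let $\beta$ and $\hat\omega$ now denote the limits, and put $v=I_hu$. Then $\|v\|_{L^2}=1$ and $\|v\|_\infty\le h^{-d}$. For every $N$, Lemma 3.4 gives
$$
|v|\le\mathcal D_h|v|+\iota_h\tag{3.16}
$$
with constants $\iota_h=O(h^\infty)$. We derive $\|v\|_{L^1}=O(h^\infty)$, which is a contradiction.

Put $\delta'=\frac13\delta\min\tau$. For every probability measure $\nu$,
$$
(\gamma-\beta)\int\tau\,d\nu\le B:=-3\delta'+c_2\hat\omega^{2P},\qquad\text{and}\qquad\mathfrak m_Ne^{NB}=C_0e^{-3N\delta'} .\tag{3.17}
$$

**Part I. Estimate (3.15) under (S).** By (3.13) and (3.17), $\Pr(\beta)\le B$. Since $C_0$ does not depend on $N$, we can fix $N\ge N_0$ with $\mathfrak m_Ne^{NB}<1/2$.

We have $\mathcal D_h=\operatorname{Op}(\hat k(y,\varepsilon\xi))\,\mathcal T_\beta^N$, where $\hat k$ is the Fourier transform of the kernel in Lemma 3.4. This symbol is bounded in $S^0_{1,0}$ and tends to $\mathfrak m_N$. Choose $r$ as in Lemma 3.5. By Lemma 3.6(a), the operator $\mathfrak m_N\mathcal T_\beta^N$ has no eigenvalue in $|\zeta|\ge1/2$. Lemma 3.5 and Cauchy's formula then give $\|\mathcal D_h^n\|_{\mathcal H\to\mathcal H}\le C2^{-n}$, uniformly for small $h$.

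Since $\mathcal D_h$ is positive, (3.16) can be iterated:
$$
|v|\le\|v\|_\infty\,\mathcal D_h^n1+\iota_h\sum_{l<n}\mathcal D_h^l1 .
$$
Integration over $Y$ is continuous on $\mathcal H$. Letting $n\to\infty$ yields $\|v\|_{L^1}\le C\iota_h$.

**Part II. Estimate (3.15) without (S).** For $t\in[0,1]$ let $\Psi_t=\log g-\beta\tau+t\log\det DF$. For $\nu\in\mathcal I_c$, (2.4) and (3.17) give
$$
\min_t\int\Psi_t\,d\nu=-\tfrac12\int\ell\,d\nu-\tfrac12\Big|\int\log\det DF\,d\nu\Big|-\beta\int\tau\,d\nu\le B .
$$
By the minimax theorem, each chain class has one value of $t$ such that $\int\Psi_t\,d\nu\le B$ for all invariant measures on it.

Conley's theorem [19] provides a continuous function $\mathcal V$ on $Y$ that decreases strictly along orbits outside the chain recurrent set. It is constant on each chain class and separates the classes. Its values on the classes form a compact nowhere dense set.

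Choose finitely many closely spaced levels outside this set. They give compact sublevel sets $\emptyset=X_0\subset\dots\subset X_m=Y$ with $F(X_i)\subset\operatorname{int}X_i$. Put $Y_i=X_i\setminus X_{i-1}$.

If the spacing is fine enough, each $i$ has a value $t_i$ with $\int\Psi_{t_i}\,d\nu\le B+\delta'$ for all invariant measures on $\overline{Y_i}$. Otherwise, let the intervals between levels shrink to a point. Limits of the offending measures would lie on a single class and contradict the choice of $t$ for that class. Consequently, sums of $\Psi_{t_i}$ along orbit segments of length $N$ in $\overline{Y_i}$ are at most $N(B+2\delta')+C$.

By Schur's test, the averaging with kernel $k$ has norm at most $2\mathfrak m_N$ on every $L^p$ for small $h$. Its tails beyond any fixed distance are $O(h^\infty)$. The set $F(X_{i-1})$ has positive distance from $Y_i$. Hence, up to $O(h^\infty)$, only orbit segments that remain in $Y_i$ contribute to $1_{Y_i}\mathcal D_h1_{X_i}$.

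On $L^{1/t_i}(Y_i)$ this contribution has norm at most $C\mathfrak m_Ne^{N(B+2\delta')}$. By (3.17), this is at most $1/2$ for large $N$. Also $\|\mathcal D_h\|_{L^1\to L^\infty}\le Ch^{-d}$. Thus (3.16) implies
$$
\|v\|_{L^{1/t_i}(Y_i)}\le Ch^{-d}\sum_{l>i}\|v\|_{L^1(Y_l)}+O(h^\infty).
$$
Descending induction on $i$ gives $\|v\|_{L^1}=O(h^\infty)$.

**Part III. An eigenvalue near $\gamma$ under (S).** Take $N=N_0$ and $r$ large. Choose an arbitrarily small circle around $\gamma$ on which $I-\mathcal T_z^N$ is invertible, and inside which $\gamma$ is the only pole of $\mathfrak f$.

Let $z_h\to z$ on this circle. Then $\hat\omega\to0$. So the symbols $\sigma_h(y,\varepsilon\xi)$ of Proposition 3.3 are bounded in $S^0_{1,0}$ and tend to $\Pi_0$.

If $(I-T_h)u=e_0$, then $v=I_hu$ satisfies, in $\mathcal H$,
$$
\big(I-\operatorname{Op}_\varepsilon(\sigma_h)\mathcal T_{z_h}^N\big)v=\sum_{l<N}I_hT_h^le_0+O(h^\infty)\|v\|_{\mathcal H}.
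$$
Here we used $\|v\|_{L^2}\le Ch^{-r}\|v\|_{\mathcal H}$. The sum on the right tends to $\sum_{l<N}\mathcal T_z^le_0$ in $C^\infty$.

By Lemma 3.5, the operator on the left has a uniformly bounded inverse. The homogeneous version of the identity shows that $I-T_h$ is invertible. Moreover, $v$ is bounded in $\mathcal H$, and its only possible weak limit is $(I-\mathcal T_z^N)^{-1}\sum_{l<N}\mathcal T_z^le_0$. Hence
$$
\mathfrak f_h(z):=\int_Y\big\langle I_h(I-T_h(z))^{-1}e_0,\,e_0\big\rangle\,dy\ \longrightarrow\ \mathfrak f(z)
$$
uniformly on the circle.

Suppose that, along a subsequence, $A_h$ has no eigenvalue inside the circle. Then $\mathfrak f_h$ is holomorphic there, so $\oint(z-\gamma)^l\,\mathfrak f(z)\,dz=0$ for all $l\ge0$. This contradicts Lemma 3.6(b). Therefore $A_h$ has eigenvalues $z_h\to\gamma$.

Since $|R(\Delta t\,z_h)|=\exp(\Delta t(\gamma+o(1)))$, we obtain $\limsup_{h\to0}C_h\le C_*$.

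**Part IV. Time stepping.** By (3.15) and Lemma 3.1, the spectrum of $A_h$ lies in the convex set
$$
\mathcal G=\{|z|\le Z/h,\ \ \beta\le\gamma+\delta-c_1\hat\omega^{2P}\},
$$
and the resolvent is bounded by $h^{-k}$ on $\partial\mathcal G$. For small $\zeta$, condition (2.6) gives
$$
\log|R(\zeta)|\le\operatorname{Re}\zeta+C|\zeta|\,|\operatorname{Re}\zeta|+C|\operatorname{Im}\zeta|^{2P}.
$$
For $z\in\mathcal G$ write $\beta=\gamma+\delta-X$, so that $X\ge c_1\hat\omega^{2P}$. Put $\zeta=\Delta t\,z$. Then $|\zeta|\le\lambda Z$ and $|\operatorname{Im}\zeta|^{2P}/\Delta t\le\lambda^{2P-1}X/c_1$. If $\lambda$ is small, independently of $\delta$, it follows that
$$
\frac{\log|R(\Delta t\,z)|}{\Delta t}\le\gamma+\delta-\frac X2+C|\zeta| .
$$
For large $X$ the right side is at most $\gamma+\delta$. For bounded $X$ we have $|\zeta|=O(\kappa)$. Hence it is at most $\gamma+2\delta$ on $\mathcal G$ for small $h$.

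The length of $\partial\mathcal G$ is $O(1/h)$. Cauchy's formula therefore gives
$$
\|S_h^n\|\le Ch^{-k-1}e^{(\gamma+2\delta)n\Delta t}.
$$
After renaming $\delta$ and $k$, this is (2.7), or its version with $C_\flat$. Letting $n\to\infty$ gives $\liminf_{h\to0}C_h\ge-2\gamma$.

**Part V. Comparison of the rates.** Assume (S). The supremum in (3.13) at $\beta=-C_*/2$ is attained by an equilibrium state $\nu$ on a basic set [7]. Hence
$$
C_*\ge C_{\rm pde}+D(\nu)\Big/\int\tau\,d\nu .
$$
Suppose $D(\nu)=0$. Then Ruelle's inequality is an equality for both $F$ and $F^{-1}$. A basic set on which $-\log J^u$ has zero pressure is an attractor [7, Theorem 4.11]. Our basic set is thus both an attractor and a repeller, so it is open and equals $Y$.

Then $F$ is an Anosov diffeomorphism of a torus. Such a map acts hyperbolically on the first homology [17], whereas $F$ is isotopic to the identity. This contradiction shows that $D(\nu)>0$, and so $C_*>C_{\rm pde}$.

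Finally, let $d=2$ and let $F$ be arbitrary. All entropies vanish. An ergodic measure of a circle diffeomorphism with nonzero exponent is carried by a hyperbolic periodic orbit, and such an orbit is a chain class by itself. Hence $D(\nu)=|\int\log F'\,d\nu|$ for all $\nu\in\mathcal I_c$.

Every ergodic measure belongs to $\mathcal I_c$, and the infimum in (2.3) may be taken over ergodic measures. Thus $C_\flat=C_*$, and both theorems are proved. ∎

## 4. An explicit example

**Configuration.** Let $d=2$, let $m\ge1$ be an integer, and let $K>0$ be constant. Take
$$
a(s,y)=\Big(1,\ 1+\tfrac12\sin\big(2\pi m(y-s)\big)\Big),\qquad b=\tfrac12\operatorname{div}a,\qquad\mu=2s\log K .
$$

**Continuous decay rate.** Both Lyapunov conditions of Section 2 hold with equality. Every solution therefore satisfies
$$
L(t)=K^{2t}L(0),\qquad\text{so that}\qquad C_L=C_{\rm pde}=-2\log K .
$$

**Discrete decay rate.** Here $\tau=1$ and $\ell=-2\log K$. The map $F$ is the time-one map of $\dot y=\frac12\sin(2\pi my)$. Its periodic points are $2m$ fixed points with multipliers $e^{\pm\pi m}$. Hence (S) holds, and (2.8) gives
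$$
\lim_{h\to0}C_h=C_L+\pi m
$$
for every order $P$. The error in the rate can thus be arbitrarily large while the velocity stays bounded.

**Spurious stabilization.** Let $m=1$ and $K=2$. Every nonzero solution of (2.1) then grows, with $L(t)=4^tL(0)$. Nevertheless, every scheme covered by Theorem 2.1 is exponentially stable on all sufficiently fine grids, and
$$
C_h\to\pi-2\log2\approx1.755 .
$$
A refinement study of the discrete rate converges to this value, and raising the order gives the same value.

## 5. Outlook

For the closed loop (2.1) with a structurally stable return map, numerical dissipation changes the decay rate by the positive amount $C_*-C_{\rm pde}$. This amount is determined by the continuous problem and is the same for all the schemes considered. A mesh-independent spectral gap therefore does not certify $L^2$ stability of the continuous problem. Such a conclusion also requires control of the prefactor in (2.7) as $h\to0$.

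Several cases are not covered. Without (S) we have proved only a lower bound for the discrete rate. For Lax–Wendroff type schemes, dispersion dominates dissipation and the proof of Lemma 3.4 does not apply. Coupled systems, nonlinear feedback laws, limiters and unstructured meshes also remain open.
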